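# Releasing a Strategy in Logarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Erdmann proved that every maximal strategy in a fully controllable pure graph with $n$ states contains $n-1$ actions that can be revealed one by one, with none inferable from its predecessors. That guarantee assumes control over the order of disclosure. This report asks how much control is needed. Actions are released in rounds, and an adversary orders the actions within each round.

If one may choose the strategy, the worst-case answer is $\Theta(\log n)$ rounds. In every fully controllable pure nondeterministic or pure stochastic graph, each state is the goal of a maximal strategy from which $n-1$ actions can be released informatively in at most $4\log_2 n$ rounds. In some directed graphs, no strategy achieves this in fewer than $\lfloor\log_4 n\rfloor$ rounds.

In a fully controllable pure stochastic graph, $\lceil\log_2 n\rceil$ rounds suffice for *every* maximal strategy, and $r$ rounds suffice for $\frac{2^r-1}{2^r+1}(n-1)$ actions. A logarithmic bound also holds for every maximal strategy in any graph whose deterministic actions strongly connect the states. Whether it holds for every maximal strategy in every fully controllable pure nondeterministic graph remains open.

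## 1 Introductory Examples

### 1.1 Two Channels and a Canal

A barge travels from a dock to a market through one of two channels. The left channel has consecutive one-way legs $\ell_1,\ell_2$, and the right channel has legs $r_1,r_2$. A canal $b$ leads from the market back to the dock. There are four states, counting the channel midpoints. A maximal strategy is a maximal cycle-free set of these five edges:

| | $\ell_1$ | $\ell_2$ | $r_1$ | $r_2$ | $b$ |
|---|---|---|---|---|---|
| $\sigma$ | • | • | • | • | |
| $\sigma_{11}$ | • | | • | | • |
| $\sigma_{12}$ | • | | | • | • |
| $\sigma_{21}$ | | • | • | | • |
| $\sigma_{22}$ | | • | | • | • |

The pilot follows $\sigma$ and wishes to disclose three of its edges, each of which should be news to an observer.

- The order $\ell_1,r_1,\ell_2$ succeeds. After two disclosures, $\sigma_{11}$ is still possible.
- The order $\ell_1,\ell_2,r_1$ fails. The first two disclosures identify $\sigma$.
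- Any three edges of $\sigma$ include a whole channel. So if the pilot mails three disclosures at once, some arrival order fails.

Two mailings suffice: first $\{r_1\}$, then $\{\ell_1,\ell_2\}$. Section 6 nests this example inside itself to force more rounds.

### 1.2 A Hub and a Chain

Consider states $0,1,\dots,m$, with edges $c_i=0\to i$ and $d_i=i\to i-1$ for $1\le i\le m$. All edges other than $d_1$ together form a maximal strategy.

The disclosures $c_m,\dots,c_1$ are informative in that order only, since $c_i$ implies $c_j$ whenever $i<j$. They therefore need $m$ rounds. In contrast, the $m$ edges $c_m,d_m,\dots,d_2$ are informative in every order, since they form all but one edge of a cycle.

So one cannot in general take a given informative sequence and cut it into a few rounds. The actions must be chosen with the rounds in mind.

## 2 Review of Prior Work and Notation

### 2.1 Graphs and Strategies

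We use the model of [3]. A finite *graph* $G=(V,\mathfrak A)$ has states $V$ and actions $\mathfrak A$. Each action $a$ has a source $\operatorname{src}(a)$ and a nonempty set of targets. It is either *nondeterministic* or *stochastic*, and a stochastic action assigns positive probability to each target. An action with one target is *deterministic* and counts as both kinds. A graph is *pure* if its actions are all nondeterministic or all stochastic.

An action with source in $W\subseteq V$ *moves off* $W$ if it is nondeterministic with no target in $W$, or stochastic with some target outside $W$. A *circuit* is a nonempty set $\kappa$ of actions none of which moves off $\operatorname{src}(\kappa)$. A set containing no circuit is *convergent*, and is also called a *strategy*. Its *goal set* consists of the states at which it has no action.

A *policy for $v$* is a strategy $\pi$ with exactly one action $\pi(x)$ at each state $x\ne v$. The graph is *fully controllable* if there is a policy for every state.

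We use the following facts:

1. A set with an action at every state is a circuit. Thus any maximal strategy containing a policy for $v$ has goal $v$.
2. A minimal nonconvergent set is a circuit whose actions have distinct sources [3, Lemma 3].
3. Draw an *action edge* from the source of each action to each of its targets. In a pure nondeterministic graph, a set of actions is convergent exactly when its action edges contain no directed cycle.
4. A pure stochastic graph is fully controllable exactly when its action edges strongly connect $V$.

For Fact 4, if some states cannot reach $v$, then any choice of one action at each of them is a circuit. If all states can reach $v$, choose at each other state an action with a target closer to $v$.

Given a partition $\mathcal W$ of $V$ into *parts*, the *quotient* $G/\mathcal W$ has the parts as states and the same actions, with sources and targets relabeled. An action is *internal* to a part if its source and all its targets lie there. A *policy on $W$ for $u$* is a convergent set of actions internal to $W$, with exactly one at each state of $W\setminus\{u\}$.

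### 2.2 Informative Schedules

An action $a$ is *inferable* from a strategy $\gamma$ if every maximal strategy containing $\gamma$ contains $a$. A sequence of actions from a strategy is an *informative action release sequence* if no term is inferable from the set of earlier terms.

**Definition 1 (Schedules).** A *schedule with $r$ rounds* is a sequence $E_1,\dots,E_r$ of disjoint, possibly empty, sets of actions whose union is convergent. Its *length* is the size of that union. It is *informative* if listing the rounds in order, with each round ordered arbitrarily, always gives an informative action release sequence. We write $E_{\le t}$ for the union of the rounds with index at most $t$.

Call $\tau$ a *witness for $a$* if $\tau$ is convergent and $\tau\cup\{a\}$ is not. A maximal strategy omitting $a$ is a witness for $a$, and every witness extends to such a strategy. Therefore:

> A schedule is informative if and only if every $a\in E_t$ has a witness containing $E_{\le t}\setminus\{a\}$.

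In particular, an informative schedule remains informative when one deletes actions from the schedule or adds actions to the graph.

### 2.3 Earlier Results

Erdmann [3, Theorem 4] proved that every maximal strategy of a fully controllable pure graph with $n>1$ states contains an informative sequence of length at least $n-1$. Informative sequences of sets appear in [3, §5.2] as a device within that proof. The number of sets is not studied there, and the constructions can produce $n-1$ singletons.

Earlier, Erdmann [2] showed that each state of a fully controllable graph is the goal of some maximal strategy containing at least $(n-1)!$ informative sequences of length at least $n-1$. These need not be permutations of one another. The same report studies order-independent sequences under the name *isotropy*. They are our one-round schedules. In the language of closure systems they are sets in convex position, whose maximum size is the comatching number [1, 6]. We know of no earlier sublinear bound on the number of rounds needed to reach length $n-1$.

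We borrow three standard devices: tree contraction [4], heavy paths [7], and the diamond graphs of metric embedding theory [5].

## 3 Basic Tools

The remainder of the report proves three theorems.

**Theorem 2 (Few Rounds for Every Goal).** *Let $G$ be a fully controllable pure graph with $n>1$ states, and let $v$ be a state. Some policy for $v$ can be arranged as an informative schedule, necessarily of length $n-1$, with at most $4\log_2 n$ rounds. If $G$ is pure stochastic, $\lfloor\log_2 n\rfloor$ rounds suffice.*

**Theorem 3 (Few Rounds for Every Maximal Strategy).** *Let $\sigma$ be a maximal strategy in a graph $G$ with $n>1$ states.*

*(a) Suppose $G$ is fully controllable and pure stochastic. Then $\sigma$ contains an informative schedule of length at least $n-1$ with at most $\lceil\log_2 n\rceil$ rounds. For every $r\ge1$, it also contains an informative schedule with $r$ rounds and length at least $\frac{2^r-1}{2^r+1}(n-1)$.*

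*(b) Suppose the deterministic actions of $G$ strongly connect its states, while the other actions are of any kind. Then $\sigma$ contains an informative schedule of length at least $n-1$ with at most $\lfloor\log_2 n\rfloor+1$ rounds.*

**Theorem 4 (Logarithmically Many Rounds Are Necessary).** *Let $n\ge4$ and $k=\lfloor\log_4 n\rfloor$. There is a strongly connected directed graph with $n$ states in which every informative schedule with $r\le k$ rounds has length at most*
$$n-1-\tfrac23\left(4^{k-r}-1\right).$$
*In particular, length $n-1$ requires at least $k$ rounds.*

**Comment:** A directed graph is pure of both kinds, so Theorem 4 applies to every class in Theorems 2 and 3. For pure stochastic graphs, the upper and lower bounds on the number of rounds differ asymptotically by a factor of two.

The tools in this section hold for all graphs, pure or not.

### 3.1 Quotients

**Lemma 5 (Lifting Witnesses).** *Let $\mathcal W$ be a partition of $V$. For each part $W$, let $\gamma_W$ be a convergent set of actions internal to $W$.*

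*(a) If $\tau$ is convergent in $G/\mathcal W$, then $\tau\cup\bigcup_W\gamma_W$ is convergent in $G$.*

*(b) Let $\tau$ be a witness for $a$ in $G/\mathcal W$. Suppose that for each $e\in\tau\cup\{a\}$, with $W$ the part containing $\operatorname{src}(e)$, the set $\gamma_W$ extends to a policy on $W$ for $\operatorname{src}(e)$. Then $a$ has a witness in $G$ containing $\tau\cup\bigcup_W\gamma_W$.*

Part (a) is essentially [3, Lemma 5].

*Proof.* (a) Suppose the union contains a circuit $\kappa$. If a part $W$ meets $\operatorname{src}(\kappa)$ but contains no source of $\kappa\cap\tau$, then $\kappa\cap\gamma_W$ is a circuit, which is impossible. So the parts meeting $\operatorname{src}(\kappa)$ are exactly the sources of $\kappa\cap\tau$ in the quotient. Some action of $\kappa\cap\tau$ moves off that set of parts. It then moves off $\operatorname{src}(\kappa)$ in $G$, a contradiction.

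(b) By Fact 2, $\tau\cup\{a\}$ contains a circuit $\kappa$ of the quotient whose sources are distinct parts. For each $e\in\kappa$, enlarge the corresponding $\gamma_W$ to a policy on $W$ for $\operatorname{src}(e)$. By (a), $\tau\cup\bigcup_W\gamma_W$ is still convergent.

The source set of $\kappa$ together with these policies is the union of the parts in question, and none of these actions moves off that union. So adding $a$ creates a circuit. ∎

### 3.2 Policies Aligned with a Tree

**Lemma 6 (Redirecting along a Path).** *Let $p_0,\dots,p_k$ be distinct states. For $1\le i\le k$, let $c_i$ be a deterministic or stochastic action with source $p_{i-1}$ and with $p_i$ among its targets. If $\tau$ is convergent and has no action at any of $p_1,\dots,p_k$, then $\tau\cup\{c_1,\dots,c_k\}$ is convergent.*

*Proof.* A circuit in this set must contain some $c_i$. Take the largest such $i$. Then $p_i$ is not a source of the circuit, so $c_i$ moves off its source set. ∎

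An *out-tree* of $G$ is a tree on all of $V$ with a root $\rho$, together with a *tree action* $c_y$ for each $y\neq\rho$. The action $c_y$ must be deterministic or stochastic, have the parent of $y$ as its source, and have $y$ among its targets. Write $V_y$ for the subtree rooted at $y$.

A *timing* is a function $f:V\setminus\{\rho\}\to\{1,2,\dots\}$ such that each $p\ne\rho$ has at most one child $y$ with
$$\max_{x\in V_y}f(x)\ \ge\ f(p).$$
If such a child exists, it is the *favored child* of $p$.

The next lemma underlies all of our upper bounds.

**Lemma 7 (Alignment).** *Suppose $G$ has an out-tree with root $\rho$ and a policy for $\rho$. Let $f$ be a timing. Then there is a policy $\pi$ for $\rho$ such that, for every $x\ne\rho$, the action $\pi(x)$ has a witness $\tau$ with*
$$\{\pi(p): p\notin\{x,\rho\},\ f(p)\le f(x)\}\ \subseteq\ \tau\ \subseteq\ \pi\cup\{c_y: y\ne\rho,\ x\in V_y\}.$$

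*Proof.* Call a state $p\neq\rho$ *aligned* in a policy if $p$ has a favored child $y$ and the policy uses $c_y$ at $p$. Let $N_t$ count the aligned states $p$ with $f(p)=t$. Among all policies for $\rho$, choose $\pi$ to maximize $(N_1,N_2,\dots)$ lexicographically.

Fix $x\ne\rho$. Let $\rho=p_0,\dots,p_k=x$ be its tree path, and put $c_i=c_{p_i}$. Let $j$ be the largest index in $\{1,\dots,k-1\}$ such that
$$f(p_j)\le f(x)\qquad\text{and}\qquad\pi(p_j)\ne c_{j+1}.$$
If there is none, let $j=0$. Define
$$\tau=\big(\pi\setminus\{\pi(p_{j+1}),\dots,\pi(p_k)\}\big)\cup\{c_{j+1},\dots,c_k\}.$$
This set is convergent by Lemma 6. If $j<i<k$ and $f(p_i)\le f(x)$, then $\pi(p_i)=c_{i+1}\in\tau$. Both required inclusions follow.

It remains to show that $\tau\cup\{\pi(x)\}$ is not convergent. If $j=0$, that set has an action at every state, so Fact 1 applies.

Suppose $j>0$ and the set is convergent. Removing $\pi(p_j)$ from it leaves a policy $\pi'$ for $\rho$. Since $x\in V_{p_{j+1}}$ and $f(x)\ge f(p_j)$, the favored child of $p_j$ is $p_{j+1}$. So $p_j$ is aligned in $\pi'$ but not in $\pi$. Any other state $p$ at which the policies differ has $f(p)>f(x)\ge f(p_j)$. This contradicts the choice of $\pi$. ∎

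**Corollary 8 (Halving).** *Suppose $G$ has $n$ states, an out-tree with root $\rho$, and a policy for $\rho$. Then some policy for $\rho$ can be arranged as an informative schedule with at most $\lfloor\log_2n\rfloor$ rounds, such that $|E_{\le t}|\ge(1-2^{-t})(n-1)$ for all $t\ge0$.*

*Proof.* Let $R_0=V\setminus\{\rho\}$. Let $R_t$ consist of those $p\in R_{t-1}$ having at least two children $y$ with $V_y\cap R_{t-1}\ne\emptyset$. Ancestry makes $R_{t-1}$ a rooted forest in which each member of $R_t$ has at least two children. So
$$|R_{t-1}|\ge2|R_t|+1\qquad\text{whenever }R_{t-1}\ne\emptyset.$$
Hence $|R_t|\le2^{-t}(n-1)$, and $R_{t-1}\ne\emptyset$ implies $2^t\le n$.

Set $f(p)=t$ for $p\in R_{t-1}\setminus R_t$. This is a timing, because $R_{t-1}=\{x:f(x)\ge t\}$. Take $\pi$ from Lemma 7 and let $E_t=\{\pi(x):f(x)=t\}$. ∎

## 4 The Nondeterministic Setting

A fully controllable nondeterministic graph need not have an out-tree, since tree actions would have to be deterministic. We find one in a quotient, then recurse on the parts.

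### 4.1 Heavy Paths in Hierarchical Cyclic Graphs

A pure nondeterministic graph is *hierarchical cyclic* [3] in either of two cases:

- It has one state and no actions.
- It is a disjoint union of hierarchical cyclic graphs on $V_1,\dots,V_k$, with $k\ge2$, together with actions $a_1,\dots,a_k$. Here $a_i$ has its source in $V_i$ and all its targets in $V_{i+1}$, with indices taken modulo $k$.

Every fully controllable pure nondeterministic graph has a hierarchical cyclic subgraph containing all its states [3, Lemma 10].

**Lemma 9 (A Quotient with an Out-Tree).** *Let $H$ be hierarchical cyclic with $m\ge2$ states. There is a partition $\mathcal W$ of its states such that:*

*(i) Each part has at most $m/2$ states and, with its internal actions, is hierarchical cyclic.*

*(ii) $H/\mathcal W$ has an out-tree and a policy for its root.*

*Proof.* Use induction on $m$. Rotate indices so that $V_1$ is a largest $V_i$. If $|V_1|=1$, make $V_1$ the root part. Otherwise, partition $V_1$ inductively. Then add $V_2,\dots,V_k$ as parts. This gives (i).

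For $2\le i\le k$, the action $a_{i-1}$ is deterministic in the quotient, with target $V_i$. Use it as the tree action of $V_i$. Extend the policy by $a_2,\dots,a_k$. These actions lead successively into $V_1$, which the old policy never leaves, so they create no cycle. ∎

### 4.2 Overlapping the Levels

Releasing the quotient's actions first and the parts' actions afterward would take $O(\log^2n)$ rounds. To save a logarithm, we let all levels proceed together.

The difficulty is that a witness in the quotient may need to leave a part from a particular state. Actions already released inside the part must not prevent this. A weight on each state records how long it must remain available as a goal.

**Lemma 10 (Schedules That Keep Goals Available).** *Let $H$ be hierarchical cyclic with $m$ states, and let $v$ be a state. Give each state $u$ a weight $w(u)\ge1$, with total weight $M$. Then some policy for $v$ can be arranged as an informative schedule such that:*

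*(i) There are at most $\log_2(Mm^3)$ rounds.*

*(ii) If $t\ge1$ and $2^t\le w(u)$, then $E_{\le t}$ extends to a policy for $u$.*

*Proof.* Use induction on $m$. For $m=1$, take the schedule with no rounds. For $m\ge2$, apply Lemma 9, obtaining a quotient with an out-tree rooted at $\rho$.

**Step 1: A schedule in the quotient.** Let $\mu(x)$ be the total weight of all parts in the subtree of part $x$. Let $z$ be the part containing $v$, and call the tree path from $\rho$ to $z$ the *spine*. Put $T=\lfloor\log_2M\rfloor+2$ and
$$f(x)=\begin{cases}T,&x\text{ on the spine},\\ \lfloor\log_2\mu(x)\rfloor+1,&\text{otherwise.}\end{cases}$$
Then $2^{f(x)}>\mu(x)$ for all $x$. Also, $f<T$ off the spine, and $f$ never increases from parent to child.

A part on the spine has at most one child with value $T$. If a part $p$ off the spine had two children with value $f(p)$, then $\mu(p)\ge2^{f(p)}$, which is false. So $f$ restricts to a timing. Let $\lambda$ be the policy for $\rho$ given by Lemma 7.

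For a part $x$, form $\lambda_x$ by deleting the actions of $\lambda$ at the parts on the tree path to $x$ and inserting that path's tree actions. By Lemma 6, $\lambda_x$ is a policy for $x$. Define
$$F_t=\{\lambda_z(x):x\ne z,\ f(x)=t\}.$$
For $t\le T$, say that an action is *in use at time $t$* if it lies in $\lambda\cup\lambda_z$, or is a tree action $c_y$ with $2^t\le2\mu(y)$.

**Claim A.** *Each $a\in F_t$ has a witness in the quotient that contains $F_{\le t}\setminus\{a\}$ and consists of actions in use at time $t$.*

If $t<T$, then $a=\lambda(x)$ for some $x$ off the spine, and $F_{\le t}=\{\lambda(p):f(p)\le t\}$. Use the witness from Lemma 7. Its actions outside $\lambda$ are tree actions $c_y$ with $2^t\le2\mu(x)\le2\mu(y)$.

If $t=T$, write the spine as $p_0,\dots,p_k$, so that $a=c_{p_i}$ for some $i\ge1$. By Fact 3, we may order the parts so that every action edge of $\lambda$ leads to an earlier part. Let $p_j$ be the earliest of $p_i,\dots,p_k$, and set
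$$\tau=(\lambda_z\setminus\{a\})\cup\{\lambda(p_j)\}.$$
Any cycle in $\tau$ must use $\lambda(p_j)$. A walk that begins with this action follows $\lambda$ until it next reaches the spine. By the choice of $p_j$, it does so at some $p_h$ with $h<i$. From there, $\tau$ leads along the spine to $p_{i-1}$ and stops. So $\tau$ is convergent. With $a$ restored, the walk continues to $p_j$ and closes a cycle. This proves Claim A.

**Claim B.** *Suppose state $u$ lies in part $x$ and $2^t\le w(u)$. Then $t<T$, and $\lambda_x$ contains $F_{\le t}$ and consists of actions in use at time $t$.*

Indeed, each part $y$ on the tree path to $x$ has $\mu(y)\ge2^t$, hence $f(y)>t$. So forming $\lambda_x$ deletes no action of $F_{\le t}$ and inserts only actions in use at time $t$.

**Step 2: Schedules in the parts.** For $x\ne z$, let $v_x$ be the source in $H$ of $\lambda_z(x)$. Let $v_z=v$. Obtain weights $w_x$ on part $x$ from $w$ as follows:

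- For each child $y$ of $x$, add $2\mu(y)$ at the source of $c_y$.
- If $x\ne\rho$, add $2^T$ at the source of $\lambda(x)$.

The total of $w_x$ is at most $2\mu(x)+2^T\le6M$. Induction gives a policy $\pi_x$ on $x$ for $v_x$, arranged in rounds $E^x_t$. These rounds have the following property:

> $(*)$ If an action is in use at time $t$ and its source $u$ lies in part $x$, then $E^x_{\le t}$ extends to a policy on $x$ for $u$.

For an action of $\lambda_z$, the extension is $\pi_x$. For any other action in use, $w_x(u)\ge2^t$, so the inductive property (ii) applies.

**Step 3: Combining the schedules.** Put
$$\pi=\lambda_z\cup\bigcup_x\pi_x,\qquad E_t=F_t\cup\bigcup_xE^x_t.$$
By Lemma 5(a), $\pi$ is a policy for $v$.

An action $a\in F_t$ has a witness containing $E_{\le t}\setminus\{a\}$, by Claim A, $(*)$, and Lemma 5(b). For $a\in E^x_t$, take its inductive witness within $x$, then add $\lambda_z$ and all $\pi_{x'}$ with $x'\ne x$. The result is convergent by Lemma 5(a), so it is the required witness. Thus the schedule is informative.

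For (ii), let $u$ lie in part $x$, with $2^t\le w(u)$. Since $w_x(u)\ge w(u)$, the set $E^x_{\le t}$ extends to a policy on $x$ for $u$. By Claim B and $(*)$, every other $E^{x'}_{\le t}$ extends to a policy on $x'$ for the source of $\lambda_x(x')$. By Lemma 5(a), these policies together with $\lambda_x$ form a policy for $u$. It contains $E_{\le t}$.

For (i), the quotient uses at most $T\le\log_2(Mm^3)$ rounds. Each part uses at most
$$\log_2\big(6M(m/2)^3\big)\le\log_2(Mm^3)$$
rounds. ∎

*Proof of Theorem 2 for pure nondeterministic graphs.* Apply Lemma 10 to a hierarchical cyclic subgraph containing all states, with every weight equal to $1$. The schedule has at most $\log_2n^4$ rounds and remains informative in $G$. ∎

### 4.3 Graphs with Strongly Connected Deterministic Actions

The last round in the next proof adapts the forward projection argument of [3, §4.9].

*Proof of Theorem 3(b).* Let $D$ be the directed graph of deterministic actions. Apply Corollary 8 to the reversal of $D$, then reverse again. Reversal preserves cycles, so we obtain an informative schedule in $D$ with at most $\lfloor\log_2n\rfloor$ rounds. Its union $Y$ is a spanning tree directed away from its root. Delete the edges of $Y\setminus\sigma$ from the schedule. One further round will replace them all.

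For $c\in Y\setminus\sigma$, let $J_c$ be the component of the forest $(V,Y\cap\sigma)$ containing the target of $c$. These components are distinct, and $\operatorname{src}(c)\notin J_c$. Let $\sigma_c$ consist of the actions of $\sigma$ with source in $J_c$ and some target outside $J_c$. The sets $\sigma_c$ are disjoint from one another and from $Y\cap\sigma$.

The set $(\sigma\setminus\sigma_c)\cup\{c\}$ is convergent. To see this, note that a circuit in it would contain $c$, hence some action with source in $J_c$. All its actions with source in $J_c$ have all their targets there. Those actions would form a circuit within $\sigma$.

Since $\sigma\cup\{c\}$ is not convergent, we can choose a minimal $X_c\subseteq\sigma_c$ for which $(\sigma\setminus\sigma_c)\cup X_c\cup\{c\}$ is not convergent. This $X_c$ is nonempty. Append the round $\bigcup_cX_c$.

For $a\in X_c$, the set
$$(\sigma\setminus\sigma_c)\cup(X_c\setminus\{a\})\cup\{c\}$$
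is a witness containing every other scheduled action. The length is at least $|Y|=n-1$. ∎

## 5 The Stochastic Setting

Throughout this section, $G$ is fully controllable and pure stochastic, with $n>1$ states. By Fact 4, every state is the root of an out-tree. Corollary 8 therefore proves the stochastic case of Theorem 2.

Now fix a maximal strategy $\sigma$. As in [3, §5.1], we build controllable parts from minimal nonconvergent sets. We choose these sets together, so that all the parts can be handled in one final round.

### 5.1 A Single Final Round

**Construction 11 (Minimal Blocking Set).**

1. Let $B=\mathfrak A\setminus\sigma$. Choose $P\subseteq\sigma$ minimal such that $P\cup\{b\}$ is nonconvergent for every $b\in B$. Such a set exists because $\sigma$ is maximal.
2. For each $b\in B$, choose a minimal nonconvergent set $\kappa_b\subseteq P\cup\{b\}$. It contains $b$. Put $U_b=\operatorname{src}(\kappa_b)$.
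3. Let $\mathcal W$ be the finest partition of $V$ in which each $U_b$ lies within one part. Let $k=|\mathcal W|$.

**Lemma 12 (Properties of the Partition).**

*(i) Every action in $P\cup B$ is internal to a part.*

*(ii) Each part, with its internal actions, is fully controllable.*

*(iii) $k\le n-1$ and $|P|\ge n-k$.*

*Proof.* Minimality of $P$ gives $P=\bigcup_b(\kappa_b\setminus\{b\})$. Each $\kappa_b$ is a circuit of stochastic actions, so all its targets lie in $U_b$. This proves (i).

By Fact 2, removing from $\kappa_b$ its action at $u\in U_b$ leaves a policy on $U_b$ for $u$. So the action edges of $\kappa_b$ strongly connect $U_b$. Overlapping strongly connected sets have a strongly connected union, and (ii) follows from Fact 4.

For (iii), take a goal state $g$ of $\sigma$ and a policy for some other state. That policy's action $b$ at $g$ lies in $B$ and is convergent by itself. So $|U_b|\ge2$, and $k\le n-1$.

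Finally, consider the following $|P|$ linear equations in $h\in\mathbb R^V$:
$$h(\operatorname{src}(a))=\sum_{u}\Pr(a\text{ leads to }u)\,h(u),\qquad a\in P.$$
Let $h$ be a solution, and let $U\subseteq U_b$ be the set where $h$ attains its maximum over $U_b$. If $\operatorname{src}(b)\notin U$, then the actions of $\kappa_b$ with source in $U$ lie in $P$. The equations force all their targets into $U$, giving a circuit in $P$, which is impossible.

So the maximum over $U_b$ is attained at $\operatorname{src}(b)$. The same holds for the minimum. Hence $h$ is constant on each $U_b$, and therefore on each part. The solution space has dimension at most $k$, so $|P|\ge n-k$. ∎

### 5.2 Schedules within a Maximal Strategy

*Proof of Theorem 3(a).* The quotient $G/\mathcal W$ is pure stochastic and strongly connected. Corollary 8 gives a policy $\pi$ in it, arranged as an informative schedule $E_1,E_2,\dots$ with at most $\lfloor\log_2k\rfloor$ rounds. We pad with empty rounds when convenient.

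Internal actions are self-loops in the quotient and cannot lie in $\pi$. So $\pi\subseteq\sigma\setminus P$, by Lemma 12(i). The schedule is informative in $G$, by Lemma 12(ii) and Lemma 5(b) with all $\gamma_W$ empty.

We may append $P$ as one round after any prefix of this schedule. Indeed, for $a\in P$, minimality gives some $b\in B$ such that $(P\setminus\{a\})\cup\{b\}$ is convergent. All these actions are internal to parts. By Lemma 5(a),
$$\pi\cup(P\setminus\{a\})\cup\{b\}$$
is convergent. It is a witness for $a$, since $P\cup\{b\}$ is not convergent.

Appending $P$ to the whole schedule gives length at least $(k-1)+(n-k)=n-1$. The number of rounds is at most $\lfloor\log_2(n-1)\rfloor+1=\lceil\log_2n\rceil$.

Now fix $r\geq 1$, and put $d=n-1$ and $q=k-1$. The two schedules $E_1,\dots,E_r$ and $E_1,\dots,E_{r-1},P$ have lengths at least
$$(1-2^{-r})\,q\qquad\text{and}\qquad d-2^{1-r}q,$$
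respectively. Use the first if $q\ge2^rd/(2^r+1)$, and the second otherwise. In both cases the length is at least $\frac{2^r-1}{2^r+1}d$. ∎

**Comment:** Taking $r=1$ shows that $\sigma$ contains at least $(n-1)/3$ actions that are informative in every order.

**Example:** For the barge of Section 1.1, $B=\{b\}$, and we may take $P=\{\ell_1,\ell_2\}$. One part consists of the dock, the left midpoint, and the market. The other is the right midpoint. The quotient's convergent actions $r_1,r_2$ form a two-cycle. Choosing the policy $\{r_1\}$ recovers the two mailings found earlier.

## 6 Counterexamples to Faster Release

### 6.1 Nested Diamonds

Let $D_0$ be a single directed edge from $s$ to $g$. Obtain $D_k$ from $D_{k-1}$ by replacing each edge with a *diamond*: two directed paths of length two between the same endpoints, with new midpoints. These two paths are the diamond's *sides*. The graph $D_k$ is acyclic, has $4^k$ edges, and has
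$$n_k=2+\tfrac23(4^k-1)$$
states. Call a directed path from $s$ to $g$ in $D_k$ a *crossing*.

Form $G_{k,\ell}$ by adding to $D_k$ a return path of $\ell\ge1$ edges from $g$ to $s$, with new intermediate states. This graph is strongly connected. Its cycles are exactly the crossings followed by the return path. The barge graph is $G_{1,1}$.

For an edge $a$ of $D_k$ and a set $\gamma$ of other edges of $D_k$, this description of the cycles gives a criterion:

> $(\dagger)$ The edge $a$ has a witness containing $\gamma$ if and only if there is a crossing $C$ through $a$ such that $(\gamma\cup C)\setminus\{a\}$ contains no crossing.

Indeed, a witness must contain the return path and all of some crossing except $a$, and so cannot contain a whole crossing. Conversely, $(\gamma\cup C)\setminus\{a\}$ together with the return path is a witness.

**Lemma 13 (One Round per Level).** *If $0\le r\le k$, an informative schedule with $r$ rounds in $G_{k,\ell}$ contains at most $n_k-n_{k-r}$ edges of $D_k$.*

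*Proof.* Use induction on $r$, the case $r=0$ being trivial. After deleting return edges from the schedule, we may assume that $E_1,\dots,E_r$ lie in $D_k$.

Consider one of the $4^{k-1}$ diamonds that replaced edges of $D_{k-1}$. If one side lies in $E_{\le t}$, then no edge $a$ of the opposite side is released in round $t$ or later. Otherwise, every crossing through $a$ could be rerouted along the released side, contradicting $(\dagger)$.

So a diamond contains at most three scheduled edges. If it contains exactly three, one side is completed in some round $t$, and the remaining scheduled edge is released strictly earlier. In particular, $t\ge2$. In that case, put the corresponding edge of $D_{k-1}$ into a set $E'_{t-1}$.

We claim that $E'_1,\dots,E'_{r-1}$ is informative in $G_{k-1,\ell}$. Let $e\in E'_{t-1}$, and let $a\in E_t$ be an edge on the completed side of its diamond. Choose a crossing $C$ for $a$ as in $(\dagger)$, with $\gamma=E_{\le t}\setminus\{a\}$. It projects to a crossing $C'$ of $D_{k-1}$ through $e$.

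Every edge of $(E'_{\le t-1}\cup C')\setminus\{e\}$ has a whole side of its diamond in $(E_{\le t}\cup C)\setminus\{a\}$. A crossing in the first set would therefore lift to a crossing in the second, and there is none. By $(\dagger)$, the claim follows.

By induction, at most $n_{k-1}-n_{k-r}$ diamonds contain three scheduled edges. The total is therefore at most
$$2\cdot4^{k-1}+n_{k-1}-n_{k-r}=n_k-n_{k-r}.\qquad∎$$

*Proof of Theorem 4.* Since $k\ge1$, we have $n_k\le4^k\le n$. Put $\ell=n-n_k+1$, so that $G_{k,\ell}$ has $n$ states. By Lemma 13, an informative schedule with $r\le k$ rounds has length at most
$$\ell+n_k-n_{k-r}=n-1-\tfrac23\left(4^{k-r}-1\right).\qquad∎$$

**Comment:** Fix $r$ and let $n$ grow. In the worst pure stochastic graph, the fraction of the $n-1$ disclosures lost by allowing only $r$ rounds is at least $4^{-r}/6-o(1)$ and at most $2/(2^r+1)$. So the loss decays exponentially in $r$, and no fixed number of rounds removes it.

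### 6.2 Limits of the Results

For a general fully controllable pure nondeterministic graph, we have proved a logarithmic bound for some maximal strategy with each prescribed goal. We have not proved it for every maximal strategy. The argument of Section 5 fails at Lemma 12(i), because a nondeterministic circuit may have targets outside its source set.

For graphs that mix the two kinds of actions, some hypothesis such as that of Theorem 3(b) is necessary. The examples of [3, §6] have maximal strategies containing no informative sequence of length $n-1$ at all. We do not know whether Theorem 2 extends to all fully controllable mixed graphs.
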